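# ONE ROUNDING CUT CAN REPLACE EXPONENTIALLY MANY LIFT-AND-PROJECT CUTS IN A PROOF OF 0–1 INFEASIBILITY

Claude

*Autonomous unpublished manuscript*

Cuts from disjunctions on single variables suffice to solve every 0–1 program. We show that they can be far less efficient than rounding, even when only infeasibility is to be proved and every cut may be reused. For even $n$ and $0<\varepsilon\le 2^{-n}$, the equation $x_1+\dots+x_n=n/2+\varepsilon$ is refuted by one Chvátal–Gomory cut. It requires $2^{\Omega(n^{1/8})}$ lift-and-project or semidefinite Lovász–Schrijver cuts, whatever their coefficients. If we also admit all cuts and branchings that use the integrality of at most $s$ variables, $2^{\Omega((n/s)^{1/8})}$ steps are still required. The same bounds hold for a 0–1 mixed integer program whose constraint matrix has entries $0,\pm1,2$.

*Key words:* Cutting planes, disjunctive inequalities, lift-and-project, semidefinite cuts, branch-and-cut, lower bounds.

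## 1. Introduction

Nemhauser and Wolsey [12] proved that all valid inequalities for a feasible 0–1 mixed integer program can be obtained recursively from disjunctions on single variables. These disjunctions give the lift-and-project cuts of Balas, Ceria and Cornuéjols [1], which are special cases of the semidefinite cuts of Lovász and Schrijver [10]. Rounding is therefore dispensable in principle. We ask whether it can be dispensed with efficiently, and show that it cannot.

Our example is a variant of Jeroslow's [9]: a sum of $n$ binary variables is required to miss $n/2$ by an exponentially small amount. One rounding cut refutes it. Theorem 9 shows that branch-and-cut needs $2^{\Omega((n/s)^{1/8})}$ nodes if it uses semidefinite cuts and disjunctions on at most $s$ variables. The cuts may be dense, may have arbitrary real coefficients, and may be reused freely.

Bounds on rank, such as those of Cook and Dash [5], force only linearly many cuts. Grigoriev, Hirsch and Pasechnik [7] and Pitassi and Segerlind [13] obtained exponential bounds for tree-like proofs, in which a cut is derived again each time it is used. When cuts may be reused, exponential bounds were proved by Dash [6] for lift-and-project cuts and by Sheshadri [14] for semidefinite cuts. Their instances are also hard for Chvátal–Gomory cuts, and so give no separation. Basu, Conforti, Di Summa and Jiang [2] proved a trade-off between size and sparsity in which the cuts themselves must be sparse.

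## 2. Disjunctive, local and semidefinite inequalities

Let $Q\subseteq[0,1]^n$ be a polytope given by a finite system of affine inequalities $a(x)\ge0$ that includes the bounds. A *literal* is one of the functions $x_i$, $1-x_i$. We consider three ways of obtaining a cut $f(x)\ge0$ for $Q$.

(A) *$\mathscr D$-method* [12]. We call $f$ a *$\mathscr D$-cut* if $f+\alpha x_i$ and $f+\beta(1-x_i)$ are nonnegative on $Q$ for some $i$ and some $\alpha,\beta\ge0$.

(B) *Local method.* We call $f$ an *$s$-local cut* if there is a set $I$ of at most $s$ indices such that $f(x)\ge0$ whenever $x\in Q$ and $x_i\in\{0,1\}$ for all $i\in I$. This includes every split or mixed integer rounding inequality whose disjunction involves at most $s$ variables.

(C) *Semidefinite method* [10]. A *pseudo-expectation* for $Q$ is a linear functional $\tilde E$ on the polynomials of degree at most two such that

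$$\tilde E[1]=1,\qquad \tilde E[x_i(1-x_i)]=0,\qquad \tilde E[h^2]\ge0,\qquad \tilde E[\lambda a]\ge0 \tag{1}$$

for all $i$, all affine $h$, all literals $\lambda$ and all $a$ in the system. By Farkas' lemma, the last condition then holds for every affine $a$ that is nonnegative on $Q$. We call $f$ an *$N_+$-cut* if $\tilde E[f]\ge0$ for every pseudo-expectation.

**Proposition 1.** (i) *Every $\mathscr D$-cut is an $N_+$-cut.*

(ii) *Every $s$-local cut can be derived by a sequence of at most $2^s$ $\mathscr D$-cuts.*

(iii) *A cut of any of these types for $Q$ is a cut of the same type for every polytope contained in $Q$. This remains true when variables fixed at $0$ or $1$ are eliminated.*

**Proof.** For (i), apply $\tilde E$ to the identity

$$f=(1-x_i)(f+\alpha x_i)+x_i\bigl(f+\beta(1-x_i)\bigr)-(\alpha+\beta)x_i(1-x_i).$$

Part (ii) is the recursion of [12, Proposition 8 and Theorem 9]. Checking the vertices of $Q$ shows that, for large $\omega$, all the functions $f+\omega\sum_{i\in I}\lambda_i$ with $\lambda_i\in\{x_i,1-x_i\}$ are nonnegative on $Q$. The $\mathscr D$-method then removes the indices of $I$ one at a time.

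Part (iii) is clear for (A) and (B). For (C), a pseudo-expectation for the smaller polytope, composed with the substitution of the fixed values, is a pseudo-expectation for $Q$. □

A *refutation of order $s$* of a polytope is a finite rooted tree of polytopes, with the given one at the root and empty ones at the leaves. Each inner node $Q$ is of one of two kinds.

- It has one child $Q\cap\{f\ge0\}$, where $f$ is an $s$-local cut or an $N_+$-cut for $Q$.
- It has children $Q\cap G_1,\dots,Q\cap G_q$. The polyhedra $G_j$ cover $\{0,1\}^n$ and are described by inequalities in a common set of at most $s$ variables.

The *size* of the refutation is its number of nodes. For even $n$ and $0<\varepsilon<1$, let

$$P(n,\varepsilon)=\Big\{x\in[0,1]^n:\ \sum_j x_j=n/2+\varepsilon\Big\}.$$

The Chvátal–Gomory cut $\sum_jx_j\le n/2$ makes this polytope empty. The next proposition shows what can be done with sparser disjunctions. Its proof follows the enumeration scheme of Cook, Coullard and Turán [4].

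**Proposition 2.** *$P(n,\varepsilon)$ is made empty by at most $2(s+1)^{\lceil n/s\rceil}$ $s$-local cuts, and by $2^{O(\sqrt{n\log n})}$ $\mathscr D$-cuts.*

**Proof.** Divide the variables into $q=\lceil n/s\rceil$ groups of size at most $s$, with sums $w_1,\dots,w_q$. Put $T_q=0$ and $T_{j-1}=(s+1)(T_j+1)$. We claim that $T_j$ cuts suffice for any polytope in $P(n,\varepsilon)$ on which $w_1,\dots,w_j$ are constant integers. For $j=q$ such a polytope is empty.

To pass from $j$ to $j-1$, suppose that $w_j\ge t$ is valid for an integer $t$. The face $w_j=t$ is made empty by $T_j$ cuts. Add a large multiple of $w_j-t$ to each of them in turn. This gives $s$-local cuts for the whole polytope, since only finitely many vertices need to be checked. Afterwards $w_j>t$ holds, so $w_j\ge t+1$ is an $s$-local cut. Doing this for $t=0,\dots,s$ proves the claim.

Finally, $T_0\le2(s+1)^q$. For the second bound take $s=\lceil\sqrt{n\log n}\,\rceil$ and use Proposition 1(ii). □

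## 3. Product sets of almost feasible points

Since $P(n,\varepsilon)$ has no integer points, validity places no restriction on the cuts. We work instead with the 0–1 points having $n/2$ ones, which miss the equation by only $\varepsilon$. In this section we find a product set of such points that, up to a small shift of the cuts, is rejected by one cut and accepted by all earlier ones.

Let $L$ be an integer, and put

$$m=8L,\quad r=16L,\quad R=mr+1,\quad \ell=40(R+1)^3L,\quad K=\ell^{\ell},\quad n(L)=m\ell .$$

Then $n(L)=O(L^8)$. Through Theorem 8 we take $n=n(L)$ and $0<\varepsilon\le2^{-n}$. We assume that $L$ is large enough that $2(n+1)\le2^L$. It follows that $K\le 2^{L\ell}$, and hence

$$2^{L+3}K^5\varepsilon\le1. \tag{2}$$

Write $a'$ for the coefficient vector of an affine function $a$. Let $f_1,\dots,f_N$ be affine functions with $N\le2^L$ and $f_N=-1$, and put $c_t=f_t'$. Let $B=n/(R+1)$. Let $q_t$ be the $B$th smallest entry of $c_t$, and let $J_t$ be a set of $B$ indices $j$ with $c_{tj}\le q_t$. Let $J_0=\{1,\dots,n\}$.

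We first divide the variables into blocks that look alike to any $R$ of these functions.

**Proposition 3.** *There is a partition of $J_0$ into blocks $I_1,\dots,I_m$ of size $\ell$ with the following property. For every $T\subseteq\{1,\dots,N\}$ with $1\le|T|\le R$ and every $J\in\{J_0,\dots,J_N\}$, there is a $\theta\in\mathbb R^T$ such that:*

(i) *for every $p$ and every $Z\subseteq I_p$ with $|Z|\le3R$, some probability vector $\pi$ supported on $(J\cap I_p)\setminus Z$ satisfies $c_t\pi=\theta_t$ for all $t\in T$;*

(ii) *for $t\in T$, we have $\theta_t\ge q_t$ if $J=J_0$, and $\theta_t\le q_t$ if $J=J_t$.*

**Proof.** Consider the columns $(c_{tj})_{t\in T}$ for $j\in J$. By the centerpoint theorem [11], there is a $\theta$ such that every closed halfspace containing $\theta$ contains at least $|J|/(R+1)$ of them. For $J=J_0$, this gives $\theta_t\ge q_t$. For $J=J_t$, we have $\theta_t\le q_t$ because $\theta$ lies in the convex hull of the columns.

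Call a subset of $J$ *relevant* if it indexes the columns in such a halfspace. It has at least $n/(R+1)^2=40m(R+1)L$ elements. Halfspaces cut at most $(n+1)^{R+1}$ subsets from $n$ points in dimension at most $R$ [11]. Hence, over all $T$ and $J$, the number of pairs consisting of a relevant set and a block number is at most

$$N^R(N+1)(n+1)^{R+1}m\le2^{3L(R+1)}.$$

Choose the partition uniformly at random. The Chernoff bound holds for sampling without replacement [8]. So a given block meets a given relevant set in at most $20(R+1)L$ elements with probability at most $e^{-5L(R+1)}$. Thus there is a partition in which every block meets every relevant set in more than $3R$ elements.

For this partition, no hyperplane strictly separates $\theta$ from the columns indexed by $(J\cap I_p)\setminus Z$. This proves (i). □

Fix such a partition. Vectors indexed by a block are extended by zeros when necessary. For nonempty $A\subseteq\{0,1\}^\ell$, let $W(A)$ be the linear span of $A-A$, and let

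$$\operatorname{osc}(c,A)=\max_{x\in A}cx-\min_{x\in A}cx .$$

By Cramer's rule, any $y$ in the span of a set of vectors in $\{0,\pm1\}^\ell$ is a combination of them whose coefficients have absolute sum at most $K\|y\|_\infty$. In particular,

$$|cy|\le K\|y\|_\infty\operatorname{osc}(c,A)\qquad\text{for } y\in W(A). \tag{3}$$

A coordinate $i$ is *moving* if it is not constant on $A$. We then write $A^{i,b}=\{x\in A:x_i=b\}$ for $b=0,1$. We call $A$ *regular* if:

(R1) $\dim W(A)\ge\ell-r$;

(R2) $W(A_1)=W(A)$ whenever $A_1\subseteq A$ and $|A_1|>\frac35|A|$;

(R3) $W(A^{i,b})=\{d\in W(A):d_i=0\}$ for every moving $i$ and $b=0,1$;

(R4) the vectors $(d_1^2,\dots,d_\ell^2)$ with $d\in A-A$ span all vectors supported on the moving coordinates.

**Proposition 4.** *Every subset of $\{0,1\}^\ell$ with at least $2^{\ell-2L}$ elements contains a regular set.*

**Proof.** Let $\rho(A)=\ell-\dim W(A)$, and let $\kappa(A)\le\rho(A)$ be the number of coordinates constant on $A$. Choose a nonempty subset $A$ maximizing

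$$|A|\,(5/3)^{\rho(A)}(11/10)^{\kappa(A)}. \tag{4}$$

An affine space of dimension $k$ contains at most $2^k$ 0–1 points, so $|A|\le2^{\ell-\rho(A)}$. Therefore $(11/12)^{\rho(A)}\ge2^{-2L}$, which gives (R1).

By maximality, a subset of $A$ whose dimension is lower by $k$ has at most $(3/5)^k|A|$ points. This gives (R2). It also shows that each $A^{i,b}$ has at most $\frac35|A|$ points, and hence at least $\frac25|A|$. As $\frac25>(\frac35)^2$, its dimension is lower by exactly one, which gives (R3).

If (R4) fails, there is a nonzero $w$, whose support $J$ consists of moving coordinates, with $\sum_iw_id_i^2=0$ for all $d\in A-A$. Apply this to $x-z$, $y-z$ and $x-y$ for $x,y,z\in A$. It follows that the bilinear form $\sum_iw_id_i\hat d_i$ vanishes for all $d,\hat d\in W(A)$. The form is nondegenerate on $\mathbb R^J$, so the projection of $W(A)$ on $J$ has dimension $k$ with $1\le k\le|J|/2$.

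Fix the coordinates in $J$ at their most frequent joint value. This keeps at least $2^{-k}|A|$ points, raises $\rho$ by at least $k$, and raises $\kappa$ by at least $2k$. So (4) is multiplied by at least $(121/120)^k$, a contradiction. □

Define the shifted functions $g_t=f_t+\varepsilon q_t$. The first step of the next proof is a version, for $m$ factors, of the rectangle argument for linear decision lists in [3].

**Proposition 5.** *There are an index $\tau\le N$ and a set $S=S_1\times\dots\times S_m$ with the following properties, where $\mu_t=\min_S|g_t|$.*

(i) *Each $S_p$ consists of 0–1 vectors on $I_p$ with $\ell/2$ ones, and is either regular or a single point.*

(ii) *On $S$ we have $g_t\ge0$ for $t<\tau$, and $g_\tau<0$.*

(iii) *For each $t\le\tau$, some regular $S_p$ satisfies $\operatorname{osc}(c_t,S_p)\le2K\mu_t$.*

**Proof.** Start with $Y_p$ equal to the set of all 0–1 vectors on $I_p$ with $\ell/2$ ones. Let $M=\lfloor\binom{\ell}{\ell/2}/N\rfloor$, so that $M\ge2^{\ell-2L}$.

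At step $t=1,2,\dots$, let $A_p$ consist of $M$ elements of $Y_p$ on which $c_t$ is smallest. If $g_t<0$ throughout $\prod_pA_p$, stop and put $\tau=t$. Otherwise $g_t\ge0$ throughout $\prod_p(Y_p\setminus A_p)$, and we replace each $Y_p$ by $Y_p\setminus A_p$. There are enough elements for $N$ steps, and the process stops because $g_N=-1$.

By Proposition 4 we can shrink the final sets $A_p$ so that they are regular. Their product satisfies (i) and (ii).

Now, independently for each $p$, let $S_p=A_p$ with probability $\frac12$. Otherwise let $S_p$ be a uniformly random point of $A_p$. Fix $t\le\tau$, and divide the blocks into an upper and a lower half according to $\omega_p=\operatorname{osc}(c_t,A_p)$.

On $\prod_pA_p$, the function $|g_t|$ is affine, with coefficient vector $c=\pm c_t$. Call $x\in A_p$ *high* if $cx\ge\min_{A_p}c+\omega_p/(2K)$. By (R2) and (3), at least $\frac25$ of the points of $A_p$ are high.

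Suppose that some block $p$ of the upper half is fixed at a high point. Moving this block to a minimizer of $c$ lowers $|g_t|$ by at least $\omega_p/(2K)$, so $\mu_t\ge\omega_p/(2K)$. If also some block of the lower half is not fixed, then (iii) holds for $t$. Hence (iii) fails with probability at most

$$2^L\big((4/5)^{4L}+2^{-4L}\big)<1. \qquad\square$$

## 4. Displacements and pseudo-expectations

Fix $\tau$ and $S$, and call block $p$ *free* if $S_p$ is regular. The missing amount $\varepsilon$ can be added in any free block. We show that this can be done so that the cuts hardly distinguish between the blocks.

For each moving coordinate $i$ of a free block $p$, choose $d^i\in S_p-S_p$ with $d^i_i=1$. For $y\in\mathbb R^{I_p}$, put $y^{[i]}=y-y_id^i$. This vector has $i$th entry zero and the same coordinate sum as $y$.

A *displacement with bound $\beta$* consists of numbers $e_1,\dots,e_\tau$ and, for each free $p$, a vector $\xi_p\in\mathbb R^{I_p}$. We require that $\xi_p$ is supported on the moving coordinates, has coordinate sum $1$, and satisfies $\|\xi_p\|_\infty\le\beta$. We also require

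$$|c_t\xi_p^{[i]}-e_t|\le3\beta K\operatorname{osc}(c_t,S_p^{i,b}) \tag{5}$$

for all $t\le\tau$, all free $p$, all moving $i\in I_p$ and $b=0,1$.

**Proposition 6.** *There are displacements $(\xi^0,e^0)$ and $(\xi^1,e^1)$ with bound $1$ such that $e^0_t\ge q_t$ for all $t\le\tau$, and $e^1_\tau\le q_\tau$.*

**Proof.** Take $J=J_0$ for the first displacement and $J=J_\tau$ for the second. Let $\Xi$ be the set of tuples $(\xi_p)$ in which each $\xi_p\in\mathbb R^{I_p}$ is orthogonal to $W(S_p)$, is supported on the moving coordinates, has coordinate sum $1$, and has Euclidean norm at most $1$. This set is convex. By (R1), it lies in a space of dimension at most $mr=R-1$.

For given $\xi\in\Xi$, the requirements confine each $e_t$ to finitely many intervals and at most one half-line. They can be met if these sets intersect pairwise. Each pairwise condition is convex in $\xi$, and involves one index $t$ and at most two coordinates $i$. By Helly's theorem it suffices to satisfy any $R$ of the conditions within $\Xi$.

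Let $T$ be the set of indices $t$ in these $R$ conditions. Let $Z_p$ consist of the coordinates of $I_p$ that occur in them or are constant on $S_p$. Then $|Z_p|\le2R+r\le3R$. Take $\theta$ and probability vectors $\pi_p$ avoiding $Z_p$ from Proposition 3, and let $\xi_p$ be the orthogonal projection of $\pi_p$ on $W(S_p)^\perp$.

The all-ones vector and the unit vectors of the constant coordinates lie in $W(S_p)^\perp$. Hence $\xi\in\Xi$.

If $i\in I_p$ occurs in one of the conditions, then $\pi_p-\xi_p^{[i]}$ lies in $W(S_p)$, has $i$th entry zero, and has entries of magnitude at most $3$. By (R3) and (3),

$$|\theta_t-c_t\xi_p^{[i]}|\le3K\operatorname{osc}(c_t,S_p^{i,b})\qquad\text{for } t\in T.$$

Thus $\theta_t$ lies in all the intervals concerned. By Proposition 3(ii), it also lies in the half-line. □

From now on suppose that $f_t$ is an $N_+$-cut for

$$Q_{t-1}=P(n,\varepsilon)\cap\{f_u\ge0\text{ for all }u<t\},\qquad t=1,\dots,N.$$

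The next result says that one cut can make very little progress against a displaced copy of $S$.

**Proposition 7.** *Let $(\xi,e)$ be a displacement with bound $3$, let $t\le\tau$, and put $\varphi_u=\min_Sf_u+\varepsilon e_u$. If $\varphi_u\ge0$ for all $u<t$, then $\varphi_t\ge-\mu_t/(2N)$.*

**Proof.** By Proposition 5(iii), choose a free $p$ such that $\Omega=\operatorname{osc}(c_t,S_p)\le2K\mu_t$. Let $v$ minimize $f_t$ on $S$, and let $V$ be the set of points of $S$ that agree with $v$ outside $I_p$.

Put $\delta=K^4\varepsilon$ and $\eta=\varepsilon\xi_p$. Let $X$ equal $v$ with probability $1-\delta$, and be uniform on $V$ otherwise. Each point of $V$ has probability at least $\delta/K$.

The numbers $E[(X_i+\eta_i)(1-X_i-\eta_i)]$ have magnitude at most $6\varepsilon$. They vanish unless $i$ is a moving coordinate of block $p$. By (R4) and Cramer's rule, there are numbers $\gamma_d$ for $d\in S_p-S_p$ such that

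$$\sum_d\gamma_dd_i^2=E[(X_i+\eta_i)(1-X_i-\eta_i)]\ \text{ for all } i,\qquad\sum_d|\gamma_d|\le6K\varepsilon. \tag{6}$$

For a polynomial $F$ of degree at most two with homogeneous quadratic part $F_2$, define

$$\tilde E[F]=E[F(X+\eta)]+\sum_d\gamma_dF_2(d).$$

We show that this is a pseudo-expectation for $Q_{t-1}$. The first condition in (1) is clear, and the second is (6).

*Squares.* Let $h$ be affine and $\omega=\operatorname{osc}(h',S_p)$. Some $x\in V$ has $|h(x+\eta)|\ge\omega/2$. Therefore

$$\tilde E[h^2]\ge\big(\delta/(4K)-6K\varepsilon\big)\omega^2\ge0.$$

*Products.* It suffices to treat a literal $\lambda$ of a moving coordinate $i\in I_p$. Indeed, for any other literal, $\tilde E[\lambda a]$ equals $0$ or $\tilde E[a]=\tilde E[x_ia]+\tilde E[(1-x_i)a]$.

Let $A=\{x\in V:\lambda(x)=1\}$. Let $a\ge0$ be a constraint of $Q_{t-1}$, and put $\omega=\max_Aa-\min_Aa$. We first check that

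$$\alpha=\min_Aa+\varepsilon a'\xi_p^{[i]}+9K\varepsilon\omega$$

is nonnegative.

*Case 1.* $a=f_u$ with $u<t$. Then $\alpha\ge\varphi_u\ge0$ by (5).

*Case 2.* $a=\pm(\sum_jx_j-n/2-\varepsilon)$. Then $\alpha=0$, because $\xi_p^{[i]}$ has coordinate sum $1$.

*Case 3.* $a$ is a literal of $x_j$. If $x_j$ is not constant on $A$, then $\omega=1$ and $|a'\xi_p^{[i]}|\le6$, so $\alpha\ge0$. If $x_j$ is constant on $A$, then either $j=i$ or $x_j$ is constant on $V$. Otherwise (R3) would make $d_j$ a fixed multiple of $d_i$ on $W(S_p)$, contrary to (R4). In both cases $a'\xi_p^{[i]}=0$, so $\alpha\ge0$.

Now add a multiple of $1-\lambda$ to $a$ to obtain a function $\hat a$ with $\hat a'd^i=0$. Then $\tilde E[\lambda a]=\tilde E[\lambda\hat a]$. Also $\hat a=a$ on $A$, and $\hat a'y=a'y^{[i]}$ for all $y\in\mathbb R^{I_p}$. By (R3) and (3),

$$|\hat a'd|\le2K\omega\qquad\text{for } d\in S_p-S_p.$$

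Let $\psi=\hat a-\min_Aa$. On $A$ this function is nonnegative and attains the value $\omega$. On $V$ we have $|\psi|\le2K\omega$. Moreover,

$$\hat a(X+\eta)=\psi(X)+\alpha-9K\varepsilon\omega .$$

Since $|\lambda'\eta|\le3\varepsilon\le\delta/K$, we have $0\le E[\lambda(X+\eta)]\le2$. Therefore

$$\begin{aligned}
\tilde E[\lambda a]&=E[\lambda(X)\psi(X)]+(\lambda'\eta)E[\psi(X)]+(\alpha-9K\varepsilon\omega)E[\lambda(X+\eta)]+\sum_d\gamma_d(\lambda'd)(\hat a'd)\\
&\ge(K^3-6K-18K-12K^2)\,\varepsilon\omega\ \ge\ 0.
\end{aligned}$$

This completes the verification of (1), and so $\tilde E[f_t]\ge0$.

For any moving $i\in I_p$, (5) gives

$$c_t\xi_p\le c_t\xi_p^{[i]}+3\Omega\le e_t+12K\Omega .$$

Consequently

$$0\le\tilde E[f_t]=E[f_t(X)]+\varepsilon c_t\xi_p\le\varphi_t+(K^4+12K)\varepsilon\Omega\le\varphi_t+4K^5\varepsilon\mu_t .$$

The result follows from (2). □

## 5. Length of the recursive procedure

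We now move gradually from an extrapolation of the two displacements towards the first, absorbing the small loss caused by each cut.

**Theorem 8.** *Let $L$ be sufficiently large, $n=n(L)$ and $0<\varepsilon\le2^{-n}$. No sequence of fewer than $2^L$ $N_+$-cuts makes $P(n,\varepsilon)$ empty.*

**Proof.** Suppose there is such a sequence. Append the function $-1$, which is a cut for the empty polytope, to obtain $f_1,\dots,f_N$ with $N\le2^L$. Apply Propositions 3, 5 and 6, and define

$$(\xi^\sigma,e^\sigma)=(1-\sigma)(\xi^0,e^0)+\sigma(\xi^1,e^1),\qquad\varphi_t(\sigma)=\min_Sf_t+\varepsilon e^\sigma_t .$$

For $1\le\sigma\le2$, the pair $(\xi^\sigma,e^\sigma)$ is a displacement with bound $3$. Each $\varphi_t$ is affine in $\sigma$. By Propositions 5(ii) and 6,

$$\varphi_t(0)\ge\mu_t\ge0\quad\text{for } t<\tau,\qquad\varphi_\tau(1)\le-\mu_\tau<0. \tag{7}$$

We prove by induction on $t<\tau$ that $\varphi_t\ge0$ on $[0,\,2-t/N]$. Let $\sigma=2-(t-1)/N$. All earlier functions are nonnegative at $\sigma$, so Proposition 7 gives $\varphi_t(\sigma)\ge-\mu_t/(2N)$. Hence

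$$\varphi_t\Big(\sigma-\frac1N\Big)=\frac1{N\sigma}\varphi_t(0)+\Big(1-\frac1{N\sigma}\Big)\varphi_t(\sigma)\ge\frac{\mu_t}{2N}-\frac{\mu_t}{2N}=0.$$

Together with $\varphi_t(0)\ge0$, this completes the induction.

In particular $\varphi_t(1)\ge0$ for all $t<\tau$. Proposition 7 now gives $\varphi_\tau(1)\ge-\mu_\tau/(2N)$, contradicting (7). □

Local cuts and branching are handled by passing to a suitable face of the cube.

**Theorem 9.** *There is an absolute constant $c>0$ with the following property. If $n$ is even, $1\le s\le n$ and $0<\varepsilon\le2^{-n/s}$, then every refutation of order $s$ of $P(n,\varepsilon)$ has size at least*

$$2^{\,c\,(n/s)^{1/8}}.$$

**Proof.** Let $k$ be sufficiently large, let $\nu=n(2k+1)$, and assume that $4\nu\le n/s$. We show that the size exceeds $2^k$. This suffices, because $\nu=O(k^8)$ and every refutation has at least two nodes.

Suppose that the size is at most $2^k$. Each local cut and each branching has an index set $I$ with $|I|\le s$. For a uniformly random set $U$ of $2\nu$ indices,

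$$\Pr\big[\,|I\cap U|>k\,\big]\le(2\nu s/n)^{k+1}\le2^{-k-1}.$$

So we can choose $U$ with $|I\cap U|\le k$ for all these sets. Fix half of the variables outside $U$ at $0$ and half at $1$.

Now descend from the root, maintaining a face of the cube that lies in all the branching polyhedra chosen so far. At a branching node there are two possibilities.

- Only one $G_j$ contains vertices of the face. Then it contains all of them, and hence the whole face. We go to that child.
- At least two of the $G_j$ contain vertices of the face. Among these children we go to one with the smallest subtree. We fix the at most $k$ unfixed variables of the branching at their values in a vertex of the face that lies in $G_j$.

The second possibility at least halves the size of the current subtree, so it occurs at most $k$ times. We therefore reach a leaf after fixing at most $k^2\le\nu/2$ variables of $U$. Fix further variables until exactly $\nu/2$ of those in $U$ are at $0$ and $\nu/2$ are at $1$. What remains of the original polytope is $P(\nu,\varepsilon)$, and $\varepsilon\le2^{-\nu}$.

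By Proposition 1(iii), the cuts along the path make $P(\nu,\varepsilon)$ empty, and each is an $N_+$-cut or a $k$-local cut. By Proposition 1, they can be replaced by at most $2^{2k}$ $N_+$-cuts. This contradicts Theorem 8 with $L=2k+1$. □

For $s=1$, Theorem 9 and Proposition 2 show that the least number of $\mathscr D$-cuts, or of $N_+$-cuts, that refute $P(n,2^{-n})$ lies between $2^{\Omega(n^{1/8})}$ and $2^{O(\sqrt{n\log n})}$. For general $s=s(n)$, they show that $P(n,2^{-n})$ has refutations of order $s$ and size $2^{(\log n)^{O(1)}}$ if and only if $n/s\le(\log n)^{O(1)}$.

**Example.** For even $n$, consider the 0–1 mixed integer set

$$\Big\{x\in\{0,1\}^n,\ y\in\mathbb R^{n+1}_+:\ \sum_jx_j-y_n=n/2,\quad y_0=1,\quad 2y_j=y_{j-1}\ \ (j=1,\dots,n)\Big\}.$$

Its constraint matrix has entries $0,\pm1,2$. One mixed integer rounding inequality, from the disjunction $\sum_jx_j\le n/2$ or $\sum_jx_j\ge n/2+1$, shows that it is empty.

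Methods (A)–(C) apply to this set with literals and disjunctions taken from the variables $x$. The variables $y$ are constant on the linear relaxation. Substituting their values turns a refutation of order $s$ into one for $P(n,2^{-n})$, so the bound of Theorem 9 applies.

## 6. Conclusions

Recursion on single variables is complete for 0–1 programs, but one rounding step can save exponentially many of its steps. Semidefinite cuts, branching on variables and the freedom to cut off integer points do not remove this gap.

Our instances need either a right-hand side with many binary digits or continuous variables that produce one. We have not proved a separation for pure 0–1 programs with small coefficients, and the exponents in our upper and lower bounds differ. Two problems therefore remain: (a) decide whether $P(n,2^{-n})$ requires $2^{n^{1/2-o(1)}}$ $\mathscr D$-cuts; (b) decide whether Chvátal–Gomory cuts have an exponential advantage over $N_+$-cuts in refuting systems of clauses.
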